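\documentclass{llncs}
\usepackage{amsmath,amssymb,stmaryrd}

\newcommand{\OpAND}{\mathbin{\mathsf{AND}}}
\newcommand{\OpUNION}{\mathbin{\mathsf{UNION}}}
\newcommand{\OpOPT}{\mathbin{\mathsf{OPT}}}
\newcommand{\V}{\mathtt{V}}
\newcommand{\SBV}{\mathtt{SBV}}
\newcommand{\CBV}{\mathtt{CBV}}
\newcommand{\nodes}{\mathrm{nodes}}
\newcommand{\dom}{\mathrm{dom}}
\newcommand{\inv}[1]{{}^\wedge #1}
\newcommand{\tup}[1]{\langle #1\rangle}
\newcommand{\ev}[2]{\llbracket #1\rrbracket_{#2}}

\begin{document}

\title{A Locality-Based Proof of a Corrected\\ Web-Safeness Theorem for SPARQL Property Paths}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A SPARQL pattern is \emph{Web-safe} if, on every finite Web of Linked Data, its result under context-based semantics can be computed with finitely many lookups. The main theorem of Hartig and Pirr\`o (2015) asserts that every pattern passing a certain syntactic test is Web-safe. We show that this is false as stated, for three independent reasons. We then give a short proof of the theorem under three additional syntactic conditions, which concern variable-free path patterns, optional patterns, and consecutive Kleene stars. None of the three can be dropped. The proof uses one procedure for all patterns: crawl from the constants of the query, then evaluate on the collected data. Finally, we show that Web-safeness is undecidable even among the patterns that pass the test, so no decidable correction retains exactly the true instances of the original statement.
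\end{abstract}

\section{Introduction}

Linked Data is spread over documents that a client can obtain only by looking up IRIs, one at a time. No client can list all documents, so some queries cannot be answered completely. Hartig and Pirr\`o~\cite{HP15} studied this issue for SPARQL with \emph{property paths} (PPs). They introduced a context-based semantics and called a pattern \emph{Web-safe} if finitely many lookups suffice to evaluate it. They also defined a subset $\CBV(P\mid X)$ of the variables $\V(P)$ of a pattern $P$. Their main result~\cite[Theorem~1]{HP15} is the implication
\begin{equation}
\CBV(P\mid\emptyset)=\V(P)\quad\Longrightarrow\quad P\text{ is Web-safe.}\tag{HP}
\end{equation}
Their argument analyzes a recursive algorithm of about a hundred lines, using an induction with a base case and ten further cases, and three auxiliary lemmas. Lookups, termination and multiplicities are tracked throughout.

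This paper starts from the question \emph{``Is there a simple reason for (HP)?''} It turns out that (HP) is false, so we cannot prove it at full strength. There is, however, a simple reason for a corrected version. Our contributions are these:

\begin{enumerate}
\item We give three counterexamples to (HP), each exposing a different gap in its proof.
\item We prove (HP) under three additional decidable conditions, one for each counterexample. All operators of the language and the multiset semantics are retained. The core of the proof is a four-case induction showing that unreachable data does not affect the result. It involves no algorithm and uses no lemma of~\cite{HP15}. The third condition is not needed on Webs that mention all constant endpoints of the query.
\item We prove that Web-safeness is undecidable, even for patterns that satisfy the hypothesis of (HP). Hence the decidable characterization asked for in~\cite[Remark~1]{HP15} does not exist.
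\end{enumerate}

\noindent
After reviewing earlier work in Section~\ref{sec:related}, we collect the definitions in Section~\ref{sec:framework}. Section~\ref{sec:counter} presents the counterexamples, Section~\ref{sec:main} proves the corrected theorem, and Section~\ref{sec:conclusion} concludes. The undecidability proof, on which nothing else depends, is in the Appendix.

\section{Related Work}\label{sec:related}

The closest work is~\cite{HP15}. From it we take the language, the semantics, the test, and the device of restricting a result to the solutions compatible with a given mapping, including its use for joins. All our references are to the extended version on arXiv. There is also a journal version~\cite{HP17}, whose wording we have not compared. We know of no shorter argument for (HP) and of no published correction.

Computing queries by following links was studied for the hypertext Web by Abiteboul and Vianu~\cite{AV00}. For Linked Data, Hartig~\cite{H12} evaluates queries over a reachable part of the Web, and derives impossibility results from the fact that a terminating algorithm leaves some IRI unexplored. We use both ideas. Harth and Speiser~\cite{HS12} and Fafalios and Tzitzikas~\cite{FT19} describe classes of queries that link traversal can answer. Hartig and P\'erez~\cite{LDQL} give a sufficient condition for Web-safeness in another language, LDQL.

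Our proof strategy comes from querying under limited access patterns, where one asks whether the accessible data determines the answer~\cite{BBB13,Li03}. Our anchored patterns are analogous to the executable queries of Nash and Lud\"ascher~\cite{NL04}, who also prove undecidability results for the corresponding semantic notion. What we add is the treatment of property paths and $\OpOPT$ under context-based semantics.

From the SPARQL literature we use strongly bound variables~\cite{BACP13} and the relational reading of the Kleene star~\cite{ACP12,LDQL}. Our second counterexample rests on a phenomenon identified by P\'erez et al.~\cite{PAG09}: passing bindings into an $\OpOPT$ can change the result of a pattern that is not well designed. The encoding of negation in the Appendix is a filter-free variant of those used by Zhang et al.~\cite{ZVP16}.

\section{Formal Framework}\label{sec:framework}

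This section restates the definitions of~\cite{HP15} in compact form.

\subsection{Preliminaries}

A \emph{term} is an IRI, a blank node, or a literal. IRIs and literals are \emph{constants}. An \emph{RDF graph} $G$ is a set of triples $\tup{s,p,o}$ of terms, where $p$ is an IRI and $s$ is not a literal. We view such a triple as an edge from $s$ to $o$, and write $\nodes(G)$ for the set of subjects and objects. \emph{PP expressions} are given by
\[
e \;::=\; u \;\mid\; !(u_1|\dots|u_n) \;\mid\; \inv{e} \;\mid\; e/e \;\mid\; (e|e) \;\mid\; e^* ,
\]
where $u,u_1,\dots,u_n$ are IRIs. The first two forms are \emph{base expressions}. Each $e$ defines a binary relation $r_G(e)$ on the set of all terms. For a base expression it consists of the subject--object pairs of the triples in $G$ whose predicate is $u$, or is none of $u_1,\dots,u_n$, respectively. The four operators denote converse, composition, union, and reflexive-transitive closure.

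A \emph{PP pattern} is a tuple $\tup{\alpha,e,\beta}$ whose \emph{endpoints} $\alpha,\beta$ are constants or variables. It is an \emph{atom} if $e$ is a base expression or of the form $f^*$. Every other PP pattern $P$ has an \emph{expansion} $P'$:
\begin{align*}
\tup{\alpha,\inv{e},\beta}' &= \tup{\beta,e,\alpha},\\
\tup{\alpha,(e|f),\beta}' &= \tup{\alpha,e,\beta}\OpUNION\tup{\alpha,f,\beta},\\
\tup{\alpha,e/f,\beta}' &= \tup{\alpha,e,?v}\OpAND\tup{?v,f,\beta}\qquad(?v\text{ fresh}).
\end{align*}
\emph{Graph patterns} are built from PP patterns with $\OpAND$, $\OpUNION$ and $\OpOPT$. The set $\SBV(P)$ of \emph{strongly bound variables} is $\V(P)$ for a PP pattern. For $P_1\OpAND P_2$, $P_1\OpUNION P_2$ and $P_1\OpOPT P_2$ it is $\SBV(P_1)\cup\SBV(P_2)$, $\SBV(P_1)\cap\SBV(P_2)$ and $\SBV(P_1)$, respectively.

A \emph{mapping} $\mu$ is a partial function from variables to terms. We put $\mu(c)=c$ for constants $c$. Two mappings are \emph{compatible} if they agree wherever both are defined. We use the following operations on multisets of mappings. The union $M_1\sqcup M_2$ adds multiplicities. The join $M_1\bowtie M_2$ contains one copy of $\mu_1\cup\mu_2$ for each compatible pair of occurrences $\mu_1\in M_1$, $\mu_2\in M_2$. The difference $M_1\setminus M_2$ keeps the occurrences in $M_1$ that are compatible with no member of $M_2$. The projection $\pi_V M$ restricts every occurrence to $V$. Finally, $M|_\nu$ keeps the occurrences that are compatible with $\nu$.

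\begin{definition}\label{def:eval}
Let $G$ be an RDF graph and $T\supseteq\nodes(G)$ a set of terms. The multiset $\ev{P}{G,T}$ of \emph{solutions} of $P$ is defined as follows.
\begin{itemize}
\item For an atom $P=\tup{\alpha,e,\beta}$, it contains once each $\mu$ with domain $\V(P)$ such that $(\mu(\alpha),\mu(\beta))\in r_G(e)$, subject to the \emph{range condition}: if both endpoints are variables, their values lie in $T$.
\item For any other PP pattern, it is $\pi_{\V(P)}\ev{P'}{G,T}$.
\item With $M_i=\ev{P_i}{G,T}$, it is $M_1\bowtie M_2$ for $P_1\OpAND P_2$, it is $M_1\sqcup M_2$ for $P_1\OpUNION P_2$, and it is $(M_1\bowtie M_2)\sqcup(M_1\setminus M_2)$ for $P_1\OpOPT P_2$.
\end{itemize}
\end{definition}

\noindent
By induction, every solution of $P$ is defined on $\SBV(P)$. Given finite $G$ and $T$, the multiset $\ev{P}{G,T}$ is finite and can be computed directly from the definition.

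\subsection{Data Model}

A finite \emph{Web of Linked Data} (a \emph{Web}) is a tuple $W=\tup{D,\mathit{data},\mathit{adoc}}$. Here $D$ is a finite set of documents, $\mathit{data}$ assigns a finite RDF graph to each document, and $\mathit{adoc}$ is a partial function from IRIs to $D$. \emph{Looking up} an IRI $u$ returns $\mathit{data}(\mathit{adoc}(u))$, or nothing if $\mathit{adoc}(u)$ is undefined. The \emph{context} of $u$ consists of the returned triples with subject $u$. Let $G_W$ be the union of all contexts, and let $T_W$ be the set of terms occurring in the documents.\footnote{This set is written $\mathrm{terms}(W)$ in~\cite{HP15}, without a formal definition. Our arguments do not depend on whether it includes predicates, or terms of triples outside $G_W$.} Both sets are finite. The \emph{context-based semantics} is
\[
\ev{P}{W}=\ev{P}{G_W,T_W}.
\]

\begin{note}
In~\cite{HP15} the star $e^*$ is defined by a search procedure. It computes the reflexive-transitive closure of the set $S$ of endpoint pairs of the solutions of $\tup{?x,e,?y}$. This agrees with Definition~\ref{def:eval}. Indeed, $r_G(e)$ relates a term outside $\nodes(G)$ at most to itself, in either direction, and so induction on $e$ gives $S=r_G(e)\cap T^2$. Thus $S$ and $r_G(e)$ differ only in pairs $(a,a)$ and have the same closure.
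\end{note}

\begin{definition}
A graph pattern $P$ is \emph{Web-safe} if some algorithm, accessing the Web only through lookups, terminates on every finite Web $W$ with output $\ev{P}{W}$.
\end{definition}

\subsection{Conditionally Web-Bounded Variables}

Let $X$ be a set of variables. We say that $P$ \emph{passes under} $X$ if $\CBV(P\mid X)=\V(P)$, where $\CBV(P\mid X)\subseteq\V(P)$ is defined recursively below. The line numbers are those of~\cite[Definition~5]{HP15}.

\begin{definition}\label{def:cbv}
The set $\CBV(P\mid X)$ is empty, except in the following cases.
\begin{description}
\item[Line 1.] For $\tup{\alpha,e,\beta}$ with $e$ a base expression and $\alpha$ a constant or in $X$, it is $\V(P)$.
\item[Line 3.] For $\tup{\alpha,e^*,\beta}$ with $\alpha$ a variable and $\beta$ a constant, it is $\CBV(\tup{\beta,(\inv{e})^*,\alpha}\mid X)$.
\item[Line 4.] For any other $\tup{\alpha,e^*,\beta}$, it is $\CBV(\tup{\alpha,e,\beta}\mid X)$, provided that $\tup{?x,e,?y}$ passes under $\{?x\}$ for any two variables $?x,?y$.
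\item[Lines 6, 7.] For $\tup{\alpha,\inv{e},\beta}$ and $\tup{\alpha,(e|f),\beta}$, it is $\CBV(P'\mid X)$.
\item[Line 8.] For $\tup{\alpha,e/f,\beta}$, it is $\CBV(P'\mid X)\setminus\{?v\}$, provided that the fresh variable $?v\notin X$ of $P'$ lies in $\CBV(P'\mid X)$.
\item[Lines 10--12.] For $P_1\OpAND P_2$, it is $\V(P)$, provided that one operand $P_i$ passes under $X$ and the other passes under $X$ or under $X\cup\SBV(P_i)$.
\item[Line 14.] For $P_1\OpUNION P_2$, it is $\CBV(P_1\mid X)\cap\CBV(P_2\mid X)$.
\item[Lines 15, 16.] For $P_1\OpOPT P_2$, it is $\V(P)$, provided that $P_1$ passes under $X$ and $P_2$ passes under $X$ or under $X\cup\SBV(P_1)$.
\end{description}
\end{definition}

\section{Counterexamples}\label{sec:counter}

All three examples use the same argument. We fix a Web $W_0$, and obtain $W_u$ by adding one document that is retrieved only by a new IRI $u$. Suppose that $\ev{P}{W_u}\neq\ev{P}{W_0}$ for infinitely many $u$. An algorithm that terminates on $W_0$ never looks up one of these $u$, and so it gives the same output on $W_u$. Hence $P$ is not Web-safe. Below, $a,b,c,p,q,r$ are distinct IRIs.

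\begin{example}\label{ex:ground}
The pattern $P_{\mathsf{E1}}=\tup{a,(\inv{p})/p,b}$ has no variables, so it passes under $\emptyset$. Let $W_0$ have no documents, and let the new document contain $\tup{u,p,a}$ and $\tup{u,p,b}$. There is no solution over $W_0$, whereas the empty mapping is a solution over $W_u$.

The cause is that the value $\emptyset$ signals failure in Definition~\ref{def:cbv}, but counts as success when $\V(P)=\emptyset$. Case~2 in~\cite[Appendix~A]{HP15} overlooks this when it infers the proviso of line~8.
\end{example}

\begin{example}\label{ex:opt}
The pattern
\[
P_{\mathsf{E2}}=\tup{a,p,?x}\OpAND\bigl(\tup{a,q,?y}\OpOPT\tup{?x,r,?y}\bigr)
\]
passes under $\emptyset$, because its left operand passes under $\emptyset$ and both operands of $\OpOPT$ pass under $\{?x\}$. Let $W_0$ have one document, retrieved only by $a$ and containing $\tup{a,p,b}$ and $\tup{a,q,c}$. Then $\{?x\mapsto b,\,?y\mapsto c\}$ is a solution over $W_0$. Let the new document contain $\tup{u,r,c}$, where $u\neq b$. The only solution of the $\OpOPT$ pattern now maps $?x$ to $u$, so $P_{\mathsf{E2}}$ has no solution over $W_u$.

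Here the test lets the right operand of $\OpOPT$ rely on a binding from outside. Case~10 in~\cite[Appendix~A]{HP15}, whose verification is omitted there, evaluates that operand without the binding.
\end{example}

\begin{example}\label{ex:star}
The pattern $P_{\mathsf{E3}}=\tup{a,p^*/q^*,?y}$ passes under $\emptyset$, because $\tup{a,p^*,?v}$ passes under $\emptyset$ and $\tup{?v,q^*,?y}$ passes under $\{?v\}$. Let $W_0$ have no documents. By the range condition, $\tup{?v,q^*,?y}$ has no solution over $W_0$, and hence neither has $P_{\mathsf{E3}}$. Let the new document contain $\tup{u,r,a}$. Then $a\in T_{W_u}$, and $\{?y\mapsto a\}$ is a solution over $W_u$.

The result thus reveals whether $a$ is mentioned anywhere on the Web. Case~5 in~\cite[Appendix~A]{HP15} does not check the range condition.
\end{example}

\section{Web-Safeness by Locality}\label{sec:main}

We first introduce the syntactic notions needed to exclude these examples, and then state and prove the corrected theorem.

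\subsection{Definition}

A PP expression is \emph{forward} if each occurrence of a base expression in it lies in the scope of an even number of inversions. It is \emph{backward} if each of these numbers is odd. No expression is both.

The \emph{flattening} $P^\flat$ of a graph pattern $P$ is obtained by expanding PP patterns until only atoms remain, and then replacing each atom $\tup{\alpha,e^*,\beta}$ with $e$ backward by the equivalent atom $\tup{\beta,(\inv{e})^*,\alpha}$. We have $\SBV(P)\subseteq\SBV(P^\flat)$ and
\begin{equation}\label{eq:flat}
\ev{P}{G,T}=\pi_{\V(P)}\ev{P^\flat}{G,T}.
\end{equation}
The equation holds because projecting away a variable commutes with $\sqcup$, and also with $\bowtie$ and $\setminus$ when the other operand does not use that variable.

\begin{definition}\label{def:anchored}
On flattened patterns, let $\vdash$ be the least relation such that
\begin{enumerate}
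\item $X\vdash\tup{\alpha,e,\beta}$ if $e$ is forward and $\alpha$ is a constant or in $X$;
\item $X\vdash Q_1\OpUNION Q_2$ if $X\vdash Q_1$ and $X\vdash Q_2$;
\item $X\vdash Q_1\OpAND Q_2$ if $X\vdash Q_i$ and $X\cup\SBV(Q_i)\vdash Q_j$, where $\{i,j\}=\{1,2\}$;
\item $X\vdash Q_1\OpOPT Q_2$ if $X\vdash Q_1$ and $\SBV(Q_1)\vdash Q_2$.
\end{enumerate}
A graph pattern $P$ is \emph{anchored} if $\emptyset\vdash P^\flat$. A \emph{star chain} of $P$ is a pair of atoms $\tup{c,e^*,?v}$ and $\tup{?v,f^*,?w}$ of $P^\flat$, where $c$ is a constant and $?v,?w$ are variables, possibly equal.
\end{definition}

\noindent
By induction on the rules, $X\vdash Q$ remains true when $X$ is enlarged.

\subsection{Discussion}

\begin{theorem}\label{thm:main}
A graph pattern $P$ with $\CBV(P\mid\emptyset)=\V(P)$ is Web-safe, provided that
\begin{description}
\item[(C1)] every variable-free PP pattern in $P$ is anchored;
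\item[(C2)] in every subpattern $P_1\OpOPT P_2$, the operand $P_2$ passes under $\SBV(P_1)$;
\item[(C3)] $P$ has no star chain.
\end{description}
If (C3) is dropped, there is still an algorithm that computes $\ev{P}{W}$ with finitely many lookups on every finite Web $W$ such that $T_W$ contains the constant endpoints of $P$.
\end{theorem}

\begin{note}
The three conditions are decidable. The patterns $P_{\mathsf{E1}}$, $P_{\mathsf{E2}}$ and $P_{\mathsf{E3}}$ violate only (C1), only (C2) and only (C3), respectively. Hence Web-safeness can fail when any one condition is omitted.
\end{note}

\noindent
The proof has two parts: anchored patterns do not depend on unreachable data, and the hypotheses of the theorem make $P$ anchored.

For the first part, fix $P$ and a finite Web $W$, and write $G=G_W$ and $T=T_W$. Let $K$ be the set of constant endpoints of $P$. Let $R$ be the set of terms reachable from $K$ by directed walks in $G$, possibly empty, and let $H$ be the set of triples of $G$ with subject in $R$. Thus $R=K\cup\nodes(H)$. Put
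\[
N=\begin{cases}\nodes(H)&\text{if $P$ has no star chain,}\\ R&\text{otherwise.}\end{cases}
\]
Call $?v$ \emph{loose} if $P^\flat$ has an atom $\tup{c,e^*,?v}$ with $c$ a constant. Call a mapping \emph{local} if its values on loose variables lie in $R$ and its values on all other variables lie in $N$. The union of two compatible local mappings is local.

\begin{lemma}\label{lem:local}
Let $Q$ be a subpattern of $P^\flat$ with $X\vdash Q$, and let $\nu$ be a local mapping with $X\subseteq\dom(\nu)$. Then
\[
\ev{Q}{G,T}\big|_\nu=\ev{Q}{H,N\cap T}\big|_\nu ,
\]
and every member of this multiset is local.
\end{lemma}

\begin{proof}
We begin with an observation. If $e$ is forward and $(a,b)\in r_G(e)$, then $G$ has a directed walk from $a$ to $b$ whose set $F$ of triples satisfies $(a,b)\in r_F(e)$. The same holds for backward $e$ with a walk from $b$ to $a$. Both claims follow by simultaneous induction on $e$: a base expression gives one triple, inversion exchanges the claims, an alternative selects an operand, and sequence and star concatenate walks.

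We now use induction on $Q$. In the binary cases, $M_i$ denotes the evaluation of the operand $Q_i$ on either side of the equation.

\smallskip\noindent
\emph{Atom $\tup{\alpha,e,\beta}$.} Every solution $\mu$ compatible with $\nu$ has $\mu(\alpha)=a$, where $a=\nu(\alpha)\in R$. Directed walks from $a$ stay in $H$, and $H\subseteq G$. By the observation, $r_G(e)$ and $r_H(e)$ therefore contain the same pairs $(a,b)$. It remains to check, for a mapping $\mu$ given by such a pair, that $\mu$ is local and that the two range conditions agree. If the walk is nonempty, both hold because $a,b\in\nodes(H)\subseteq N\cap T$. Otherwise $e$ is a star and $b=a$. If an endpoint is a constant, there is no range condition, and $\mu$ either is a restriction of $\nu$ or binds just the loose variable $\beta$ to $a$. If both endpoints are variables, then $N=R$ or $\alpha$ is not loose, so $a\in N$. Hence $\mu$ is local, and $a\in T$ if and only if $a\in N\cap T$.

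\smallskip\noindent
\emph{Union.} Apply the induction hypothesis to $(M_1\sqcup M_2)|_\nu=M_1|_\nu\sqcup M_2|_\nu$.

\smallskip\noindent
\emph{Conjunction.} By symmetry, let $X\vdash Q_1$ and $X\cup\SBV(Q_1)\vdash Q_2$. The multiset $(M_1\bowtie M_2)|_\nu$ has one copy of $\mu_1\cup\mu_2$ for each occurrence $\mu_1\in M_1|_\nu$ and each occurrence $\mu_2\in M_2|_{\nu\cup\mu_1}$. By induction, the $\mu_1$ are local and the same on both sides. Each $\nu\cup\mu_1$ is then local and defined on $X\cup\SBV(Q_1)$. By induction again, the $\mu_2$ are local and the same on both sides.

\smallskip\noindent
\emph{Optional pattern.} The join part is handled as for conjunction. The part $(M_1\setminus M_2)|_\nu$ consists of the occurrences $\mu_1\in M_1|_\nu$ for which $M_2|_{\mu_1}$ is empty. Each $\mu_1\in M_1|_\nu$ is local and defined on $\SBV(Q_1)$, and $\SBV(Q_1)\vdash Q_2$. By induction, $M_2|_{\mu_1}$ is the same on both sides.
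\qed
\end{proof}

\noindent
The second part is purely syntactic. Suppose that $Q$ passes under $X$. Two facts can be read off Definition~\ref{def:cbv}.
\begin{description}
\item[(F1)] If $Q$ is a $\OpUNION$, both operands pass under $X$. If it is an $\OpAND$ or an $\OpOPT$, the corresponding proviso holds.
\item[(F2)] If $Q$ is a PP pattern with a variable, one of the listed cases applies. If, moreover, $Q$ is not an atom, then $Q'$ passes under $X$.
\end{description}
For $\OpUNION$, use $\CBV(Q_i\mid X)\subseteq\V(Q_i)$. The other claims hold because a nonempty $\V(Q)$ rules out the default value, while for $\V(Q)=\emptyset$ all subpatterns pass under every set.

\begin{lemma}\label{lem:direction}
Let $Q=\tup{\alpha,e,\beta}$ contain a variable and pass under $X$. Call an endpoint \emph{open} if it is a variable outside $X$. If $\beta$ is open, then $e$ is forward, and if $\alpha$ is open, then $e$ is backward. Moreover, if $Q$ is an atom, then $X\vdash Q^\flat$.
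\end{lemma}

\begin{proof}
We use induction on $e$, together with (F1) and (F2). A base expression is forward, and $\alpha$ is not open by line~1. For $\inv{f}$ and $(f|g)$, apply the induction hypothesis to the PP patterns of $Q'$.

Let $e=f/g$. One operand of $Q'$ passes under $X$; by symmetry, let it be $\tup{\alpha,f,?v}$. As $?v$ is open, $f$ is forward. Thus $f$ is not backward, and $\alpha$ is not open. It follows that $\tup{?v,g,\beta}$ passes under $X$ or under $X\cup\{?v\}$. If $\beta$ is open, it lies in neither set, so $g$ is forward, and so is $e$.

Let $e=f^*$, and take distinct variables $?x,?y$. Under line~4, $\tup{?x,f,?y}$ passes under $\{?x\}$, so $f$ is forward. Also $\tup{\alpha,f,\beta}$ passes under $X$, so $\alpha$ is not open. Under line~3, $\beta$ is a constant and $\tup{\beta,(\inv{f})^*,\alpha}$ passes by line~4. Then $\tup{?y,f,?x}$ passes under $\{?x\}$ by line~6, so $f$ is backward. In both cases the two implications hold, and rule~1 of Definition~\ref{def:anchored} gives $X\vdash Q^\flat$.
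\qed
\end{proof}

\begin{proof}[Theorem~\ref{thm:main}]
We first show that $P$ is anchored. Following the recursion that flattens $P$, we prove that $X\vdash Q^\flat$ whenever the current pattern $Q$ passes under $X$. Fresh variables are always chosen outside $X$.

At a variable-free PP pattern of $P$ we stop and use (C1). Expanding a PP pattern that has a variable creates neither variable-free PP patterns nor $\OpOPT$. For such a pattern we use Lemma~\ref{lem:direction} if it is an atom, and otherwise (F2) and induction. For $\OpUNION$ and $\OpAND$, (F1) and induction give the premises of rules~2 and~3, after enlarging the set of variables if necessary. For $\OpOPT$, the premises of rule~4 follow in the same way from (F1) and (C2). Thus $\emptyset\vdash P^\flat$.

Lemma~\ref{lem:local} with the empty mapping $\nu$, together with~\eqref{eq:flat}, now gives
\begin{equation}\label{eq:main}
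\ev{P}{W}=\ev{P}{H,N\cap T}.
\end{equation}
If (C3) holds, or if $K\subseteq T$, then $N\cap T=N$. In either case the following algorithm is correct. Look up the IRIs in $K$ and collect their contexts. Continue with every IRI that appears as the object of a collected triple, looking up each IRI only once. This stops because $G$ is finite, and the collected triples form $H$. Output $\ev{P}{H,N}$.
\qed
\end{proof}

\noindent
The test, (C1) and (C2) served only to show that $P$ is anchored. So every anchored pattern without a star chain is Web-safe. This includes $\tup{a,p,?x}\OpUNION\tup{b,q,?y}$, which fails the test~\cite[Example~5]{HP15}. On the other hand, our conditions do exclude some true instances of (HP).

\begin{example}
The pattern $\tup{a,(p^*/q^*)/r,?y}$ passes under $\emptyset$ and has a star chain. It is nevertheless Web-safe by~\eqref{eq:main}. If $H$ is empty, so is the result. Otherwise $a\in\nodes(H)$, and $N\cap T=\nodes(H)$.
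\end{example}

\noindent
Some loss of this kind is unavoidable, as the Appendix shows.

\begin{theorem}\label{thm:undecidable}
It is undecidable whether a given graph pattern $P$ with $\CBV(P\mid\emptyset)=\V(P)$ is Web-safe.
\end{theorem}

\begin{remark}
Consequently, every decidable condition whose addition makes (HP) true rejects some Web-safe pattern that passes the test. Also, no decidable condition on graph patterns is both necessary and sufficient for Web-safeness.
\end{remark}

\section{Concluding Remarks and Future Work}\label{sec:conclusion}

The test of Hartig and Pirr\`o does not guarantee Web-safeness by itself, but it does so together with (C1)--(C3). The proof is short because retrieval is separated from evaluation. Termination is argued once, for the crawl, and correctness is an identity between two evaluations of the same pattern.

Two questions remain. First, the crawl may retrieve many irrelevant documents. This is harmless for Web-safeness, but an implementation would have to prune it. Second, the proof of Theorem~\ref{thm:undecidable} uses $\OpOPT$ to express negation, and it leaves open whether Web-safeness is decidable for $\OpOPT$-free or well-designed patterns.

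\begin{thebibliography}{99}

\bibitem{AV00} Abiteboul, S., Vianu, V.: Queries and computation on the Web. Theoretical Computer Science 239(2) (2000)

\bibitem{ACP12} Arenas, M., Conca, S., P\'erez, J.: Counting beyond a yottabyte, or how SPARQL 1.1 property paths will prevent adoption of the standard. In: WWW (2012)

\bibitem{BBB13} B\'ar\'any, V., Benedikt, M., Bourhis, P.: Access patterns and integrity constraints revisited. In: ICDT (2013)

\bibitem{BACP13} Buil-Aranda, C., Arenas, M., Corcho, O., Polleres, A.: Federating queries in SPARQL 1.1: Syntax, semantics and evaluation. Journal of Web Semantics 18(1) (2013)

\bibitem{FT19} Fafalios, P., Tzitzikas, Y.: How many and what types of SPARQL queries can be answered through zero-knowledge link traversal? In: SAC (2019). arXiv:1901.04954

\bibitem{HS12} Harth, A., Speiser, S.: On completeness classes for query evaluation on Linked Data. In: AAAI (2012)

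\bibitem{H12} Hartig, O.: SPARQL for a Web of Linked Data: Semantics and computability. In: ESWC (2012). Extended version: arXiv:1203.1569

\bibitem{LDQL} Hartig, O., P\'erez, J.: LDQL: A query language for the Web of Linked Data. In: ISWC (2015). Extended version: arXiv:1507.04614

\bibitem{HP15} Hartig, O., Pirr\`o, G.: A context-based semantics for SPARQL property paths over the Web. In: ESWC, LNCS 9088, pp.~71--87 (2015). Extended version: arXiv:1503.04831

\bibitem{HP17} Hartig, O., Pirr\`o, G.: SPARQL with property paths on the Web. Semantic Web 8(6) (2017). doi:10.3233/SW-160237

\bibitem{Li03} Li, C.: Computing complete answers to queries in the presence of limited access patterns. The VLDB Journal 12(3) (2003)

\bibitem{Lib04} Libkin, L.: Elements of Finite Model Theory. Springer (2004)

\bibitem{NL04} Nash, A., Lud\"ascher, B.: Processing first-order queries under limited access patterns. In: PODS, pp.~307--318 (2004)

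\bibitem{PAG09} P\'erez, J., Arenas, M., Gutierrez, C.: Semantics and complexity of SPARQL. ACM Transactions on Database Systems 34(3) (2009)

\bibitem{ZVP16} Zhang, X., Van den Bussche, J., Picalausa, F.: On the satisfiability problem for SPARQL patterns. Journal of Artificial Intelligence Research 56 (2016). arXiv:1406.1404

\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:undecidable}}

By Trakhtenbrot's theorem~\cite[Chapter~9]{Lib04}, it is undecidable whether a first-order sentence $\varphi$ over binary relation symbols has a finite nonempty model. We may assume that $\varphi$ does not use equality, since equality can be replaced by a new symbol axiomatized as a congruence. We may also assume that $\varphi$ is built with $\wedge$, $\neg$ and $\exists$, and that no variable is quantified twice.

Regard the relation symbols as IRIs, and take two further IRIs $d,m$ and two distinct literals $0,1$. All IRIs and variables in the construction are chosen different from those of Example~\ref{ex:opt}. A Web $W$ determines a finite structure with universe $A=\{t:\tup{d,m,t}\in G_W\}$, in which a symbol $s$ denotes $r_{G_W}(s)\cap A^2$. Every finite structure arises in this way up to isomorphism: use new IRIs as elements, with one document for each of them and one for $d$.

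Let $U_x=\tup{d,m,?x}$. Translate the subformulas of $\varphi$ by
\begin{align*}
P_{s(x,y)}&=(U_x\OpAND U_y)\OpAND\tup{?x,s,?y},\\
P_{\psi\wedge\chi}&=P_\psi\OpAND P_\chi,\\
P_{\exists x\,\psi}&=P_\psi,\\
P_{\neg\psi}&=\bigl(U_\psi\OpOPT(P_\psi\OpAND\tup{0,m^*,?f})\bigr)\OpAND\tup{1,m^*,?f}.
\end{align*}
In the last line, $?f$ and $?z$ are fresh, and $U_\psi$ is the conjunction of $U_z$ and of all $U_x$ with $x$ free in $\psi$. Each of these patterns passes under $\emptyset$, by induction and lines 1, 4, 10--12 and 15--16 of Definition~\ref{def:cbv}.

If $A$ is empty, no $P_\psi$ has a solution. If $A$ is nonempty, we claim that the restrictions of the solutions of $P_\psi$ to the free variables of $\psi$ are exactly the assignments in $A$ that satisfy $\psi$. The proof is by induction. Atomic formulas and $\exists$ are immediate. For $\wedge$, the two patterns share only variables that are free in both formulas.

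For $\neg$, recall that a literal is never a subject. Hence the only solutions of $\tup{0,m^*,?f}$ and $\tup{1,m^*,?f}$ are $\{?f\mapsto0\}$ and $\{?f\mapsto1\}$, respectively. The pattern $U_\psi$ produces all assignments. The $\OpOPT$ binds $?f$ to $0$ in those that satisfy $\psi$ and leaves $?f$ unbound in the others. The final join keeps exactly the latter. This proves the claim. In particular, $P_\varphi$ has a solution over $W$ if and only if the structure determined by $W$ is a nonempty model of $\varphi$.

Now consider $P=P_\varphi\OpAND P_{\mathsf{E2}}$, which passes under $\emptyset$. If $\varphi$ has no finite nonempty model, the result of $P$ is always empty, so $P$ is Web-safe. Otherwise, add documents representing such a model to the Web $W_0$ of Example~\ref{ex:opt}. Then $P$ has a solution. For any new IRI $u$, adding a document that is retrieved only by $u$ and contains $\tup{u,r,c}$ removes all solutions. By the argument at the start of Section~\ref{sec:counter}, $P$ is not Web-safe. Thus $P$ is Web-safe if and only if $\varphi$ has no finite nonempty model.
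\qed

\end{document}
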